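# SECOND-ORDER PROXIMAL DYNAMICS ON POLYHEDRA: NON-EXISTENCE OF TRAJECTORIES AT OBTUSE CORNERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order differential system behind the inertial proximal method for monotone equilibrium problems on a convex polyhedron of $\mathbb R^d$ with nonempty interior. As the step tends to zero, the cluster points of the method solve this system locally in time, with inelastic shocks and a set-valued rule for multiple shocks. We prove that some single-valued rule for multiple shocks gives local existence for all $C^\infty$ external forces if and only if the polyhedron has no obtuse dihedral angle. In particular, Moreau's model of frictionless inelastic shocks can have no solution. On a prism of $\mathbb R^3$ this model breaks down in finite time without external force, for a $C^\infty$ strongly convex minimization problem and an open set of initial data.

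*Key words and phrases:* Equilibrium, Inertial proximal method, Differential inclusion, Inelastic shock, Non-existence.

2020 *Mathematics Subject Classification.* Primary 34A60; Secondary 90C33, 70F35, 65K15.

## 1. INTRODUCTION AND PRELIMINARIES

Convex minimization, variational inequalities and Nash equilibria can all be written as equilibrium problems [5]. Given a closed convex set $C$ and a bifunction $F$ with $F(x,x)=0$, the problem is

$$(\mathcal{EP})\qquad \text{find } \bar x\in C \text{ such that } F(\bar x,y)\ge 0\quad\forall y\in C.$$

Moudafi [9] proposed to solve it by an inertial proximal method (see also [1]), in which $x_{k+1}\in C$ is defined by

$$F(x_{k+1},y)+\lambda^{-1}\langle x_{k+1}-x_k-\alpha(x_k-x_{k-1}),\,y-x_{k+1}\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

He studied the limit $k\to\infty$, and motivated (1.1) as an implicit discretization of

$$\ddot u+\gamma\dot u\in P_{T_C(u)}(-Au),\qquad Ax:=\partial F(x,\cdot)(x). \tag{1.2}$$

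Here $T_C$ is the tangent cone and $P$ the metric projection. System (1.2) does not say what happens when $u$ reaches the boundary with an outward velocity. The standard completion is Moreau's law of inelastic shocks [8],

$$\dot u_+(t)=P_{T_C(u(t))}\,\dot u_-(t). \tag{1.3}$$

We ask whether the completed system has solutions, and whether the method approximates them.

Throughout the paper $\gamma\ge0$, and

$$C=\{x\in\mathbb R^d:\ \langle n_i,x\rangle\ge b_i,\ i=1,\dots,m\}$$

has nonempty interior, with unit normals $n_i$ and no redundant constraint. The set of constraints active at $x$ is $I(x)$. Two facets $i,j$ are *adjacent* if they meet in a nonempty face of dimension $d-2$. Their dihedral angle is then *obtuse* if $\langle n_i,n_j\rangle>0$.

The bifunction $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$ vanishes on the diagonal and is monotone, that is, $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in $x$ and convex in $y$. Under these assumptions, (1.1) has a unique solution on every nonempty closed convex set [5]. By Minty's theorem $A$ is maximal monotone. Since its domain is $\mathbb R^d$, it is bounded on bounded sets. We also allow a locally bounded measurable external force $f(t)$.

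**Definition 1.1.** Let $u_0\in C$ and $\dot u_0\in T_C(u_0)$. A *trajectory* with these initial data is a Lipschitz map $u:[0,T]\to C$, $T>0$, whose derivative has bounded variation, such that $u(0)=u_0$, $\dot u_+(0)=\dot u_0$ and

$$d\dot u=(f-\gamma\dot u-\xi)\,dt+\sum_i n_i\,d\mu_i\quad\text{on } ]0,T[. \tag{1.4}$$

Here $\xi$ is measurable with $\xi(t)\in Au(t)$ a.e., and $\mu_i$ is a finite nonnegative measure carried by $\{t: i\in I(u(t))\}$.

For almost every $t$, the vectors $\dot u$ and $\ddot u$ are orthogonal to the active normals. The absolutely continuous part of (1.4) therefore reads $\ddot u+\gamma\dot u=P_{T_C(u)}(f-\xi)$, which is (1.2) when $f=0$.

**Definition 1.2.** A pair $(x,v)\in C\times\mathbb R^d$ is *simple* if $v\in T_C(x)$, or if exactly one $i\in I(x)$ has $\langle n_i,v\rangle<0$ and $v-\langle n_i,v\rangle n_i\in T_C(x)$. In the second case this vector is $P_{T_C(x)}v$. A trajectory has a *multiple shock* at $t$ if $(u(t),\dot u_-(t))$ is not simple.

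(i) A trajectory is *inelastic* if $|\dot u_+|\le|\dot u_-|$ on $]0,T[$, and (1.3) holds there except possibly at multiple shocks.

(ii) An *impact law* is any map $R:\,]0,\infty[\,\times C\times\mathbb R^d\to\mathbb R^d$, with no regularity required. An *$R$-trajectory* is an inelastic trajectory with $\dot u_+=R(t,u,\dot u_-)$ at every multiple shock.

(iii) A *Moreau trajectory* is an $R$-trajectory for $R(t,x,v)=P_{T_C(x)}v$.

Moreau trajectories are known to exist in three situations:

- for one smooth constraint (Monteiro Marques [7]);
- for analytic data and independent constraints, in which case they are also unique (Ballard [2]);
- for constraints that meet at non-obtuse angles (Paoli [11, 12], using a scheme of type (1.1), see also [13]).

At an obtuse corner they depend discontinuously on the data [2, 10], and for $C^\infty$ forces they need not be unique [2]. To our knowledge no example of non-existence was known. Existence without restriction on the angles is in fact asserted in [3, Theorem 1.3 and Proposition 2.9] and in [4].

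We show that the angle condition is necessary for existence, and that no other single-valued treatment of multiple shocks removes it. Consequently the impact law asserted in [3, 4] cannot hold in that generality (Remark 2.5).

Smooth forces whose shocks accumulate at the initial time come from the non-uniqueness examples in [14, 2]. Our argument also uses an event that, once it has occurred, prevents its own repetition. This idea recalls Yorke's example of a differential equation without solutions in Hilbert space [15].

Section 2 proves the main result and describes the limits of (1.1). Section 3 gives autonomous examples in convex optimization and monotone inclusion.

## 2. THE MAIN RESULT

Let $f$ be continuous and $h>0$ small. Run (1.1) with

$$\alpha=\frac1{1+\gamma h},\qquad \lambda=\frac{h^2}{1+\gamma h},\qquad x_0=u_0,\qquad x_1=u_0+h\dot u_0,$$

replacing $F(x,y)$ at step $k$ by $F(x,y)-\langle f(kh),y-x\rangle$. Let $u_h$ be the piecewise affine curve with $u_h(kh)=x_k$. Cluster points of $\{u_h\}$ are taken for uniform convergence as $h\to0$.

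**Theorem 2.1.** *For a polyhedron $C$ as above and $\gamma\ge0$, the following are equivalent.*

(a) *$C$ has no obtuse dihedral angle.*

(b) *For every $F$ as above, every continuous $f$ and all initial data, $\{u_h\}$ has cluster points on some interval $[0,T]$, and all of them are Moreau trajectories.*

(c) *There is an impact law $R$ such that, for $F=0$, every $f\in C^\infty$, every $u_0\in C$ and $\dot u_0=0$, an $R$-trajectory exists on some interval $[0,T]$.*

*If* (a) *fails, there are a point $u_0\in C$ and four $C^\infty$ forces with the following property. For $F=0$ and any impact law $R$, one of these forces admits no $R$-trajectory starting at rest from $u_0$, on any interval.*

The implication (a)⇒(b) is essentially Paoli's [11, 12], and we include a short proof that covers set-valued $A$. The new part is (c)⇒(a).

We first describe the limits of the method on an arbitrary polyhedron. For $x\in C$, let $\mathcal P_x$ be the set of finite compositions of proximal maps $(\mathrm{Id}+\partial\psi)^{-1}$, where

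$$\psi(v)=\sum_{i\in I(x)}m_i\,[-\langle n_i,v\rangle]_+,\qquad m_i\ge0. \tag{2.1}$$

Put $S_x(v):=T_C(x)\cap\overline{\{\Pi v:\Pi\in\mathcal P_x\}}$. This set-valued law is close in spirit to the model of Halm and Posa [6].

**Theorem 2.2.** *For every $C$ and $F$ as above, every continuous $f$ and all initial data, $\{u_h\}$ has cluster points on some interval $[0,T]$. If $C$ is bounded, $T$ is arbitrary. Each cluster point is an inelastic trajectory and satisfies*

$$\dot u_+(t)\in S_{u(t)}(\dot u_-(t))\qquad\forall t\in\,]0,T[.$$

*Proof.* Put $v_k=(x_k-x_{k-1})/h$. The point $x_{k+1}$ minimizes the left side of (1.1) over $y\in C$. Hence

$$v_{k+1}=v_k+h\phi_k+\sum_i\mu_{i,k}n_i,\qquad \phi_k:=f(kh)-\gamma v_{k+1}-\xi_k, \tag{2.2}$$

where $\xi_k\in Ax_{k+1}$, and $\mu_{i,k}\ge0$ vanishes unless $i\in I(x_{k+1})$. Since $x_k\in C$,

$$\mu_{i,k}>0\ \Longrightarrow\ \langle n_i,v_{k+1}\rangle\le0. \tag{2.3}$$

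Multiply (2.2) by $v_{k+1}$, and use (2.3) and the monotonicity of $A$. This gives

$$|v_{k+1}|\le|v_k|+h(|f(kh)|+|\xi|)\quad\text{for any }\xi\in Ax_k.$$

By induction there is $T>0$, arbitrary if $C$ is bounded, such that $x_k,v_k,\phi_k$ are bounded for $kh\le2T$, uniformly in small $h$.

Fix $\hat x\in\operatorname{int}C$. For $i\in I(x_{k+1})$ we have $\langle n_i,\hat x-x_{k+1}\rangle=\langle n_i,\hat x\rangle-b_i>0$. Also

$$\langle v_{k+1}-v_k,\hat x-x_{k+1}\rangle=\langle v_{k+1},\hat x-x_{k+1}\rangle-\langle v_k,\hat x-x_k\rangle+h\langle v_k,v_{k+1}\rangle.$$

Multiplying (2.2) by $\hat x-x_{k+1}$ and summing shows that $\sum_{i,k}\mu_{i,k}$ is bounded. So $\dot u_h$ has uniformly bounded variation.

Cluster points exist by Ascoli's theorem. Let $u$ be one. Along a subsequence, $\dot u_h\to\dot u$ a.e. by Helly's theorem, the measures $\sum_k\mu_{i,k}\delta_{kh}$ converge weakly, and the step functions with values $\xi_k$ converge weakly in $L^2$. The limit measures are carried by the contact sets. The limit $\xi$ belongs to $Au$ a.e. by maximal monotonicity. Thus (1.4) holds.

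Fix $t\in\,]0,T[$ and put $x=u(t)$. Take $s<t<s'$ close to $t$. For small $h$, only constraints of $I(x)$ are active between $s$ and $s'$. By (2.2) and (2.3), $v_{k+1}$ is then the image of $v_k+h\phi_k$ under the proximal map of (2.1) with $m_i=\mu_{i,k}$. These maps are nonexpansive, so for some $\Pi\in\mathcal P_x$,

$$|\dot u_h(s')-\Pi\dot u_-(t)|\le|\dot u_h(s)-\dot u_-(t)|+O(s'-s+h).$$

Let $h\to0$, and then let $s,s'\to t$ through points of convergence. We obtain $\dot u_+(t)\in S_x(\dot u_-(t))$. Every $\Pi\in\mathcal P_x$ fixes $T_C(x)$ pointwise, so the same argument at $t=0$ gives $\dot u_+(0)=\dot u_0$.

Each $\Pi$ is nonexpansive and fixes $0$, whence $|\dot u_+|\le|\dot u_-|$. Finally, let $(x,v)$ be simple. If $v\in T_C(x)$, then $S_x(v)=\{v\}$. Otherwise $P_{T_C(x)}v=v+an_i$ with $a>0$. For $0\le\theta\le a$, the proximal map of (2.1) sends $v+\theta n_i$ to $v+\min(a,\theta+m_i)n_i$. Hence $S_x(v)=\{v+an_i\}$, and $u$ is inelastic. ∎

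*Proof of* (a)⇒(b)⇒(c). Assume (a). Within its hyperplane, facet $i$ is cut out by the constraints adjacent to $i$, and moving along $-n_i$ preserves these constraints. So the projection of any point of $C$ on this hyperplane lies in $C$. Applying this to a relative interior point of another facet $j$ gives $\langle n_i,n_j\rangle\le0$ for all $i\ne j$.

Fix $x\in C$ and $v\in\mathbb R^d$. Put $v^*=P_{T_C(x)}v$ and $J=\{i\in I(x):\langle n_i,v^*\rangle=0\}$. The closed set

$$Q=\Big\{v^*-\sum_{i\in J}\theta_in_i:\ \theta_i\ge0\Big\}$$

consists of the vectors whose projection on $T_C(x)$ is $v^*$. In particular $v\in Q$.

Let $w\in Q$, and let $w'$ be its image under the proximal map of (2.1). Then $w'=w+\sum_{i\in I(x)}\nu_in_i$ with $\nu_i\ge0$, and $\langle n_i,w'\rangle\le0$ whenever $\nu_i>0$. With $\theta_i=0$ for $i\notin J$, write

$$w'-v^*=z-z',\qquad z=\sum_i[\nu_i-\theta_i]_+n_i,\quad z'=\sum_i[\theta_i-\nu_i]_+n_i.$$

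We have $\langle z,w'-v^*\rangle\le0$, so $|z|^2\le\langle z,z'\rangle\le0$. Thus $w'=v^*-z'\in Q$. It follows that $S_x(v)\subset Q\cap T_C(x)=\{v^*\}$, and Theorem 2.2 gives (b). Clearly (b) implies (c). ∎

The converse rests on a planar construction and on the following comparison lemma.

**Lemma 2.3.** *Let $C$ be a cone, and let $x$ be an inelastic trajectory with $d\dot x=\phi\,dt+\sum n_i\,d\mu_i$. Let $r$ be a $C^2$ curve with $\dot r\in C$ on $[s,t]\subset[0,T[$. Then $d|\dot x-\dot r|^2\le2\langle\dot x-\dot r,\phi-\ddot r\rangle\,dt$ on $]s,t]$, and therefore*

$$|\dot x_+(t)-\dot r(t)|\le|\dot x_+(s)-\dot r(s)|+\int_s^t|\phi-\ddot r|.$$

*Proof.* For $z=\dot x-\dot r$ we have $d|z|^2=\langle z_++z_-,dz\rangle$. Since $\langle n_i,\dot r\rangle\ge0$, a jump contributes

$$|\dot x_+|^2-|\dot x_-|^2-2\langle\dot r,\dot x_+-\dot x_-\rangle\le0.$$

The diffuse part of $\mu_i$ is carried by times at which $\dot x$ is continuous and $\langle n_i,x\rangle$ is minimal. There $\langle n_i,\dot x\rangle=0$, so its contribution is $-2\langle n_i,\dot r\rangle\,d\mu_i\le0$. ∎

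Let $e_1,e_2\in\mathbb R^2$ be unit vectors with $\langle e_1,e_2\rangle=-c$, $0<c<1$. Let $K=\mathbb R_+e_1+\mathbb R_+e_2$ be the obtuse wedge that they span, and let $P_i$ be the orthogonal projection on $\mathbb Re_i$. With $e=e_1+e_2$ and $\bar c=c(1-c)$,

$$P_2P_1(-e)=\bar c\,e_2,\qquad P_1P_2(-e)=\bar c\,e_1,\qquad P_K(-e)=0.$$

The first two vectors are the outcomes for a particle with velocity $-e$ that just misses the vertex, on one side or the other. We shall build a curve $g$ that hits the vertex infinitely often and always leaves with the first outcome. The force that produces $g$ compels every trajectory to follow $g$ near $t=0$, and the impact law forbids this.

Put $t_k=8^{-k}$ and $a_k=2^{-k^2}$ for $k\ge1$. Define the *gaps* $G_k=[t_k/4,t_k/2]$ and the *windows* $W_k=[t_k/2,2t_k]$. They occur in the order $\dots,G_{k+1},W_{k+1},G_k,W_k,\dots$, so a smaller index means a later time.

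Fix $j\in\{1,2\}$ and set

$$\begin{aligned}
p_k(t)&=a_k(t_k-t)e, & M_k&=P_2P_1 &&\text{for } k \text{ even},\\
p_k(t)&=a_k\big((t_k-t)e+te_j\big), & M_k&=P_j &&\text{for } k\text{ odd}.
\end{aligned}$$

Let $q_k=M_kp_k$, so that $q_k(t_k)=p_k(t_k)$, and let $D_k=p_k-q_{k+1}$.

Choose a nondecreasing $C^\infty$ function $\chi$ that vanishes exactly on $]-\infty,3/10]$, is convex near $3/10$, and equals $1$ on $[4/10,\infty[$. Define $g(0)=0$ and

$$g(t)=q_{k+1}(t)+\chi(t/t_k)D_k(t)\quad\text{on }[t_{k+1},t_k].$$

Let $f_*=\ddot g$ on the gaps and $f_*=0$ elsewhere. On $G_k$, the $l$-th derivative of $g$ is $O(a_kt_k^{1-l})$ for each $l$. Hence $f_*\in C^\infty(\mathbb R;\mathbb R^2)$, and all its derivatives vanish at $0$.

Finally, fix an integer $N\ge1$ with $8^{-N}\le c^2/2$. Part (ii) of the next proposition is needed only in Section 3.1.

**Proposition 2.4.** *Let $C=K$, $F=0$, $\gamma=0$, and let the initial data be zero.*

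(i) *Let $R$ be an impact law such that*

$$\langle e_j,\,R(t_k,0,-a_ke)-a_k\bar c\,e_2\rangle\ne0\quad\text{for infinitely many even }k. \tag{2.4}$$

*Then there is no $R$-trajectory with force $f_*$.*

(ii) *Let $j=2$. There is no Moreau trajectory $x$ with a force $f_*+\zeta$ such that, for all large $k$,*

$$\zeta=0\ \text{ on }W_k,\qquad |\zeta|\le\Delta_k:=\sup_{l\ge k}\,t_l^N\max_{G_l}|x-g|\ \text{ on }G_k. \tag{2.5}$$

*Proof.* Suppose that $x$ is such a trajectory, with $\zeta=0$ in case (i). All indices below are large. Put $\eta_k=\int_{G_k}|\zeta|$, so that $\eta_k\le t_k\Delta_k$. For an affine function $w$ of time, put

$$\|w\|_k=|w(t_k)|/t_k+|\dot w|.$$

Then $|w|\le t_k\|w\|_k$ on $[0,2t_k]$, and $\|w\|_{k-1}\le2\|w\|_k$.

*Step 1: a priori bounds.* Let $V_k=\sup_{[0,2t_k]}|\dot x_+|$. On this interval, $|\dot g|$ and $\int|f_*|$ are $O(a_k)$. Thus $\Delta_k\le t_k^{N+1}(V_k+O(a_k))$. Lemma 2.3 with $r=0$ gives $V_k\le O(a_k)+t_k\Delta_k$. Therefore

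$$V_k=O(a_k),\qquad\Delta_k=O(t_k^{N+1}a_k),\qquad\eta_k=o(a_k). \tag{2.6}$$

*Step 2: crossing a gap.* Let $\ell$ be affine with $\ell(t_k/4)\in K$ and $\dot\ell\in K$. Put $r=\ell+\chi(\cdot/t_k)D_k$, so that $\ddot r=f_*$ on $G_k$.

In the variable $\theta=t/t_k$, the map $D_k/(a_kt_k)$ differs from $(1-\theta)e$ or from $(1-\theta)e+\theta e_j$ by an affine map that tends to zero. These two maps take values in $\operatorname{int}K$ on $[1/4,1/2]$. Moreover $\chi(\theta)\le(\theta-3/10)\chi'(\theta)$ just to the right of $3/10$. Hence there are $\theta^*>3/10$ and $c^*>0$, independent of $k$ and $\ell$, such that

$$\dot r\in K\ \text{ on }[t_k/4,\theta^*t_k],\qquad \operatorname{dist}(r,\mathbb R^2\setminus K)\ge c^*a_kt_k\ \text{ on }[\theta^*t_k,t_k/2].$$

Put

$$\eta=t_k^{-1}|x-\ell|(t_k/4)+|\dot x_+-\dot\ell|(t_k/4)+\eta_k.$$

If $\eta<c^*a_k$, we claim that

$$|\dot x_+-\dot r|\le\eta,\qquad|x-r|\le t_k\eta\qquad\text{on }G_k. \tag{2.7}$$

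On $[t_k/4,\theta^*t_k]$ this follows from Lemma 2.3. Afterwards the same estimate holds as long as $x$ is interior, since there is then no reaction. The estimate itself keeps $x$ away from $\partial K$, which proves the claim.

By (2.6) we may take $\ell=0$, with $\eta=o(a_k)$. So $x(t_k/2)$ is interior, and the affine function $y_k$ tangent to $x$ at $t_k/2$ satisfies

$$\|y_k-p_k\|_k=o(a_k).$$

*Step 3: crossing a window.* No force acts on $W_k$, so $x=y_k$ until the first contact. By Lemma 2.3, once the velocity belongs to $K$ it stays constant for the rest of $W_k$.

If $k$ is odd, $y_k$ meets the side $\mathbb R_+e_j$ away from the vertex, at a time $t_k(1+o(1))$. The new velocity $P_j\dot y_k=a_k(c+o(1))e_j$ lies in $K$. So $x$ then coincides with $z_k:=P_jy_k$.

If $k$ is even, write $y_k=y^1e_1+y^2e_2$. Both coordinates decrease strictly and vanish at times $t_k(1+o(1))$. There are three types.

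- *Type $+$: $y^2$ vanishes first.* The particle lands on $\mathbb R_+e_1$ and acquires the velocity $P_1\dot y_k=-a_k(1-c+o(1))e_1$. Its tangential velocity is constant and its speed cannot increase, so $x=P_1y_k$ until it reaches the vertex, at a time $t_k(1+o(1))$. This shock is simple, because $P_2(-e_1)=ce_2\in K$. Afterwards $x$ coincides with $z_k:=P_2P_1y_k$.
- *Type $-$: $y^1$ vanishes first.* By symmetry, $x$ ends as $z_k:=P_1P_2y_k$.
- *Type $0$: both vanish at the same time $t^*$.* The shock is multiple, and $x$ continues as $z_k(t):=(t-t^*)R(t^*,0,\dot y_k)$. For Moreau's law $z_k=0$, since $\langle\dot y_k,e_i\rangle<0$ for $i=1,2$.

In all cases $x(2t_k)=z_k(2t_k)$ and $\dot x_+(2t_k)=\dot z_k\in K$. Define the incoming and outgoing deviations $w_k^-=y_k-p_k$ and $w_k^+=z_k-q_k$. Then $\|w_k^+\|_k=O(a_k)$, and

$$\begin{aligned}
w_k^+&=M_kw_k^- &&\text{if } k \text{ is odd or of type } +,\\
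w_k^+(t)&=a_k\bar c\,(t-t_k)(e_1-e_2)+o(a_k) &&\text{if } k\text{ is of type }-,
\end{aligned} \tag{2.8}$$

where the remainder is measured in $\|\cdot\|_k$.

Now apply Step 2 again, with $\ell=z_{k+1}$. Then $\eta=\eta_k$ and $r=g+w_{k+1}^+$ on $G_k$. Writing $\omega_k=\|w_{k+1}^+\|_k$, we get

$$\|w_k^--w_{k+1}^+\|_k\le3\eta_k,\qquad\max_{G_k}|x-g|\le t_k(\omega_k+\eta_k). \tag{2.9}$$

*Step 4: proof of* (i). Here $w_k^-=w_{k+1}^+$. Put $E=e_1$ if $j=1$, and $E=-e_2$ if $j=2$. In this step $k$ is even. The preceding odd window gives $w_k^-=\sigma_kE$ for a scalar affine function $\sigma_k$, and

$$\sigma_{k-2}=\langle E,w_k^+\rangle.$$

One of $y^1,y^2$ vanishes at $t_k$, and $y^1-y^2=\sigma_k$. So the type of $k$ is the sign of $\sigma_k(t_k)$, and $t^*=t_k$ in type $0$. Using $\langle E,P_2P_1E\rangle=c^2$ and $\langle E,e_1-e_2\rangle=1+c$, we find

$$\sigma_{k-2}(t)=\begin{cases}
c^2\sigma_k(t)&\text{in type }+,\\
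a_k\bar c(1+c)(t-t_k)+o(a_k)&\text{in type }-,\\
\nu_k(t-t_k)&\text{in type }0,
\end{cases}$$

where $\nu_k=\langle E,R(t_k,0,\dot y_k)-a_k\bar c\,e_2\rangle$.

Call $k$ *locked* if $\sigma_k>0$ on $[t_k,\infty[$. Call $k$ *decisive* if it is of type $-$, or of type $0$ with $\nu_k\ne0$. The recursion shows the following.

- If $k$ is locked, it is of type $+$ and $k-2$ is locked.
- If $k$ is of type $-$, or of type $0$ with $\nu_k>0$, then $k-2$ is locked.
- If $k$ is of type $0$ with $\nu_k<0$, then $k-2$ is of type $-$ and $k-4$ is locked.

So if $k$ is decisive, none of the indices $k-4,k-6,\dots$ under consideration is decisive. There are therefore only finitely many decisive indices.

For all large even $k$ we thus have $\sigma_{k-2}=c^2\sigma_k$ or $\sigma_{k-2}=0$. Since $\sigma_k\to0$ pointwise as $k\to\infty$, it follows that $\sigma_k=0$ for all large even $k$. Each such $k$ is then of type $0$, with $\dot y_k=-a_ke$ and $\nu_k=0$. This contradicts (2.4).

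*Step 5: proof of* (ii). From (2.9) and $\eta_k\le t_k\Delta_k$ we obtain

$$\Delta_k\le\max\{\Delta_{k+1},\,2t_k^{N+1}\omega_k\}. \tag{2.10}$$

Consider the property

$$(H_k)\qquad w_k^+(t)=-\beta_k(t-\theta_kt_k)e_2,\quad\text{with }\ \beta_k>0,\ \ |\theta_k|\le\tfrac12,\ \ \Delta_k\le t_k^N\beta_k.$$

We first show that $(H_{k+1})$ implies $(H_k)$, and that $k$ is then of type $+$ if it is even. Put $\beta=\beta_{k+1}$. The zero of $w_{k+1}^+$ has modulus at most $t_k/16$, and $\omega_k\le3\beta$. By (2.10), (2.9) and the choice of $N$,

$$\Delta_k\le\tfrac12c^2t_k^N\beta,\qquad\|w_k^--w_{k+1}^+\|_k\le3t_k\beta.$$

For even $k$ this gives $y^1-y^2\ge\beta t_k(7/16-O(t_k))>0$ on $W_k$, so $k$ is of type $+$. Hence $w_k^+=M_kw_k^-$ for either parity.

The range of $M_k$ is $\mathbb Re_2$, and $M_ke_2$ equals $c^2e_2$ or $e_2$. So $w_k^+$ has the required form, with $\beta_k\ge c^2\beta/2$ and $|\theta_k|\le1/16+O(t_k)$. This proves $(H_k)$. The threshold on $k$ does not depend on $\beta$.

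Next let $k$ be even and of type $-$ or $0$. By (2.8) in type $-$, and because $z_k=0$ in type $0$,

$$P_2w_k^+(t)=-c'a_k(t-t_k)e_2+o(a_k),\qquad c'\in\{\bar c(1+c),\ \bar c\}.$$

By (2.6) and (2.10), $\Delta_{k-1}=O(t_{k-1}^{N+1}a_k)$, so $\eta_{k-1}=o(a_k)$. Since $w_{k-1}^+=P_2w_{k-1}^-$, estimate (2.9) gives $(H_{k-1})$, with $\beta_{k-1}=(c'+o(1))a_k$ and $\theta_{k-1}=1/8+o(1)$. By the previous paragraph, all smaller even indices under consideration are of type $+$.

Consequently at most one large even index fails to be of type $+$, and $w_k^+=M_kw_k^-$ for all sufficiently large $k$. Put $\Theta_k=\omega_k+\Delta_{k+1}$. By (2.9) and (2.10), we have $\Delta_k\le\Theta_k$ and $\omega_{k-1}\le2\omega_k+6t_k\Delta_k$. Hence

$$\Theta_{k-1}\le4\Theta_k.$$

But $\Theta_k=O(a_{k+1})$ and $4^ka_k\to0$, so $\Theta_k=0$ for all large $k$. Then $w_k^-=0$ by (2.9), and every large even $k$ is of type $0$. This is a contradiction. ∎

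A change of variables takes care of the damping. Let $\vartheta\in\{0,1\}$, and let $\rho$ solve $\ddot\rho+\gamma\dot\rho+\vartheta\rho=0$ with $\rho(0)=1$. For small $t\ge0$ and a curve $x$ in $K$, put

$$\tau(t)=\int_0^t\exp(-\gamma s)\rho(s)^{-2}\,ds,\qquad x(t)=\rho(t)X(\tau(t)).$$

Then $X$ takes values in $K$, and

$$\dot x_\pm=\dot\rho X+\rho\dot\tau X'_\pm,\qquad\ddot x+\gamma\dot x+\vartheta x=\rho\,\dot\tau^2X'', \tag{2.11}$$

the second identity holding in the sense of measures.

Since $X$ is orthogonal to the active normals, this transformation preserves inelasticity, multiple shocks and Moreau's law. Multiple shocks occur only at $X=0$, where $\dot x_\pm=\rho\dot\tau X'_\pm$. An impact law for $x$ therefore induces an impact law for $X$ that does not depend on the force.

*End of the proof of Theorem 2.1.* Suppose that (a) fails. Take $u_0$ in the relative interior of a $(d-2)$-dimensional face with an obtuse angle. Near $u_0$ we have $C=u_0+K\times\mathbb R^{d-2}$, with $K$ as above.

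Use (2.11) with $\vartheta=0$ and $\rho=1$. Take a $C^\infty$ force in the plane of $K$ that equals $\dot\tau^2f_*(\tau)$ for small $t$. The two choices of $j$ and the two labellings of $e_1,e_2$ give four forces. A trajectory that starts at rest from $u_0$ stays in this plane for small times. It is transformed into a trajectory $X$ as in Proposition 2.4.

Let $R$ be any impact law and $\tilde R$ the induced planar law. For each even $k$, the vector $\tilde R(t_k,0,-a_ke)$ differs from $a_k\bar ce_1$ or from $a_k\bar ce_2$. For one of the two labellings, it differs from $a_k\bar ce_2$ for infinitely many even $k$. Since $e_1,e_2$ span the plane, (2.4) holds for $j=1$ or for $j=2$. By Proposition 2.4(i), the corresponding force admits no $R$-trajectory. This proves the last assertion of the theorem, and with it (c)⇒(a). ∎

**Remark 2.5.** Take $C=K$, $F=0$, $\gamma=0$, $j=2$, the force $f_*(t-1)$, and the initial data $u_0=e$, $\dot u_0=-e$. A Moreau trajectory reaches the vertex at $t=1$ with $\dot u_+(1)=0$. By Proposition 2.4 it cannot be continued. This example has two independent linear constraints, an interior initial point and a smooth force of compact support. It contradicts the existence statements of [3, 4] insofar as they include the law (1.3). It does not affect the existence of solutions of the inclusion alone.

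**Remark 2.6.** Part (i) of Proposition 2.4 uses only $a_{k+1}/a_k\to0$. If we take $a_k=\exp(-t_k^{-p})$ with $p>0$, and $\chi$ of Gevrey order $\sigma>1$, then $f_*$ has Gevrey order $\sigma+1/p$. So analyticity cannot be replaced by any Gevrey regularity of order greater than one in the existence theorem of [2].

## 3. APPLICATIONS

We now remove the external force by letting a third coordinate act as a clock. In this section $f=0$, $\gamma\ge0$, and

$$C=K_0\times[-1,1]\subset\mathbb R^3,$$

where $K_0$ is the obtuse triangle with vertices $0,e_1,e_2$. Points of $C$ are written $u=(x,s)$.

Let $\bar s$ be the solution of $\ddot s+\gamma\dot s+s=1$ that starts at rest from $-1$. It increases and reaches $0$ in finite time with positive speed. Choose the origin of time so that $\bar s(0)=0$. Use (2.11) with $\vartheta=1$ and $\rho=1-\bar s$. For small $t\ge0$, define $\Gamma$ and $\hat g$ by

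$$\Gamma(\bar s(t))=\rho\,\dot\tau^2f_*(\tau(t)),\qquad\hat g(\bar s(t))=\rho\,g(\tau(t)).$$

Here we set $f_*=0$ on the gaps $G_k$ with $k<k_1$, which does not affect Proposition 2.4. We extend $\Gamma$ by zero to larger $s$.

For $s\le0$, put $\Gamma(s)=-\kappa(s)e$. The function $\kappa$ is smooth and nonincreasing, equal to $\kappa_0>0$ for $s\le-1/2$ and to $0$ for $s\ge-1/4$.

Finally, put $V(s)=\int_0^s\langle\Gamma',\hat g\rangle$ for $s\ge0$, and $V(s)=0$ for $s\le0$. The function $\Gamma$ vanishes near the corners of $\hat g$, and the derivative estimates on the gaps show that $\Gamma$ and $V$ are $C^\infty$. By taking $k_1$ large and scaling $\kappa$ down, we can make their $C^2$ norms as small as we like.

**3.1. Convex Optimization.** Let $F(u,y)=\varphi(y)-\varphi(u)$. Then $(\mathcal{EP})$ is the minimization of $\varphi$ on $C$, and (1.2) is the constrained heavy ball system.

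**Theorem 3.1.** *Let $C$ be the prism above, $\gamma\ge0$ and $0<\varepsilon<1$. There exist $\varphi\in C^\infty(\mathbb R^3)$ with $\|\nabla^2\varphi-\mathrm{Id}\|\le\varepsilon$, a nonempty open set $U\subset\operatorname{int}C\times\mathbb R^3$ and a time $T$ such that no Moreau trajectory with initial data in $U$ exists on $[0,T]$.*

*Proof.* Let $\chi_0$ be smooth, of compact support, and equal to $1$ near $K_0$. Put

$$\varphi(x,s)=\tfrac12|x|^2+\tfrac12(s-1)^2-\chi_0(x)\langle\Gamma(s),x\rangle+V(s).$$

The Hessian bound holds when $\Gamma$ and $V$ are small in $C^2$. Moreau's law acts separately on the two factors of $C$. Apart from the reactions, the equations are

$$\ddot x+\gamma\dot x+x=\Gamma(s),\qquad\ddot s+\gamma\dot s+s=1+\langle\Gamma'(s),x\rangle-V'(s).$$

For a small $\delta_0>0$, let $U$ be defined by

$$x\in\operatorname{int}K_0,\quad|x|+|\dot x|<\delta_0,\quad-1<s<-1+\delta_0,\quad-2<\dot s<-1.$$

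*All trajectories from $U$ reach the same state.* While $s\le-1/2$, the two equations are uncoupled. The coordinate $s$ reaches $-1$ in time $O(\delta_0)$ and loses its velocity. The force there is strictly inward, so $s$ leaves at once and follows a time translate of $\bar s$. It needs a fixed positive time to reach $-1/2$.

Meanwhile, by Lemma 2.3 with $r=0$, the energy

$$\mathcal E=\tfrac12|\dot x|^2+\tfrac12|x|^2+\kappa(s)\langle e,x\rangle$$

is nonincreasing. Its three terms are nonnegative, so $x$ stays near $0$. Suppose that $\mathcal E\le\delta^2$ at some time, with $\delta$ small. Then $|x|,|\dot x|\le2\delta$ from that time on.

In the interior, $\langle e,\ddot x\rangle\le-\kappa_0|e|^2/2$, so $x$ meets $\partial K$ within time $O(\delta)$. Suppose that it meets the side $\mathbb R_+e_i$, with normal $n_i$, away from $0$. Put $\nu=\langle n_i,x\rangle$. The normal energy

$$\tfrac12\dot\nu^2+\tfrac12\nu^2+\kappa_0\langle e,n_i\rangle\nu$$

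is then zero and nonincreasing, so $x$ stays on this side until it reaches $0$. This takes time $O(\delta)$, because $\langle e_i,\ddot x\rangle\le-\kappa_0(1-c)/2$ on the side.

At the vertex we have $\dot x_-\in-K$, and $|P_Kv|\le c|v|$ for every $v\in-K$. So $\mathcal E\le c^2\delta^2$ after time $O(\delta)$. Iterating and summing a geometric series, we get $\mathcal E=0$ after time $O(\delta)$. If $\delta_0$ is small, this happens before $s$ reaches $-1/2$.

Since $\kappa$ is nonincreasing, $\mathcal E$ stays zero while $s$ increases in $[-1,0]$. While $x=0$, the coordinate $s$ keeps following the translate of $\bar s$. Hence, within a time bounded uniformly on $U$, the trajectory reaches the state

$$x=\dot x=0,\qquad s=0,\qquad\dot s=\dot{\bar s}(0). \tag{3.1}$$

*No trajectory starts from this state.* Suppose that one does, at time $0$. By (2.11), $X$ is a Moreau trajectory in $K$ with zero initial data and force $f_*+\zeta$, where

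$$\zeta(\tau(t))=\frac{\Gamma(s(t))-\Gamma(\bar s(t))}{\rho\,\dot\tau^2}.$$

The clock error $\epsilon=s-\bar s$ has zero initial data and satisfies

$$\ddot\epsilon+\gamma\dot\epsilon+\epsilon=\langle\Gamma'(s),\,x-\hat g(s)\rangle. \tag{3.2}$$

In particular $\epsilon=O(t^2)$.

Let $k$ be large. The function $f_*$ vanishes outside the intervals $[3t_l/10,4t_l/10]$. So $\Gamma$ and $\Gamma'$ vanish between $s(t)$ and $\bar s(t)$ whenever $\tau(t)\in W_k$. Thus $\zeta=0$ on $W_k$, and the right side of (3.2) vanishes at the corresponding times.

When $\tau(t)\in G_k$, we have $|\Gamma'|=o(t_k^N)$ between $s(t)$ and $\bar s(t)$, because all derivatives of $\Gamma$ vanish at $0$. Since $\hat g$ is Lipschitz,

$$|x-\hat g(s)|\le\rho\,|X-g|(\tau)+O(|\epsilon|).$$

Gronwall's lemma applied to (3.2) gives $|\epsilon(t)|=O(\Delta_k)$ for $\tau(t)\in G_k$, where $\Delta_k$ is defined by (2.5) with $X$ in place of $x$. The mean value theorem then gives $|\zeta|\le\Delta_k$ on $G_k$. So (2.5) holds, which contradicts Proposition 2.4(ii). ∎

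For these data, Theorem 2.2 still provides cluster points of the inertial proximal method on every bounded time interval. They satisfy (1.2) almost everywhere, but each of them violates (1.3) at some multiple shock before time $T$.

**3.2. Monotone Inclusion.** Let $F(u,y)=\langle Bu,y-u\rangle$. Then $(\mathcal{EP})$ is the inclusion $0\in Bu+N_C(u)$, where $N_C$ is the normal cone. Here the clock can be made independent of $x$, so the result covers every impact law.

**Theorem 3.2.** *Let $C$ be the prism above, $\gamma\ge0$, and let $R$ be any impact law. There is a $C^\infty$, Lipschitz, strongly monotone map $B:\mathbb R^3\to\mathbb R^3$ such that no $R$-trajectory starts from the state* (3.1).

*Proof.* Take $B(x,s)=(x-\Gamma(s),\,s-1)$ with $|\Gamma'|\le1$. Then

$$\langle Bu-By,u-y\rangle\ge\tfrac12|u-y|^2.$$

Every trajectory from (3.1) has $s=\bar s$ for small times, whatever $\Gamma$ is. So $R$ induces through (2.11) a planar impact law that does not depend on $\Gamma$, and $X$ is a trajectory for this law with force $f_*$.

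Choose $j$ and the labelling of $e_1,e_2$ as in the proof of Theorem 2.1, so that (2.4) holds. Proposition 2.4(i) gives the result. ∎
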